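# SHARP REGRET OF GEOMETRIC-STEERING MUON FOR ONLINE FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric-Steering Muon (GS-Muon) fine-tunes a model online by steering Muon's Newton–Schulz iteration toward the current gradient signal. Its published regret bounds require weak steering and grow with the matrix ranks. Under zeroth-order access they are linear in the horizon $T$ at every fixed momentum, and of order $T^{5/6}$ after tuning. We analyze the same algorithm under the same assumptions, for its full range of steering strengths. With exact gradients, we determine the worst-case regret up to absolute constants at every learning rate and momentum, for long horizons and large initial gaps. The lower bound comes from momentum cycles along which finite Newton–Schulz updates move uphill. With two function values per round, we reduce $T^{5/6}$ to $T^{1/2}$. For large matrix blocks this holds at every fixed momentum $\beta\ge1/2$, even though the momentum is then mostly noise. For blocks of comparable size, the resulting query complexity is within a logarithm of the lower bound for all zeroth-order algorithms.

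## 1 INTRODUCTION

Muon updates each weight matrix along an approximately orthogonalized momentum, computed by a few Newton–Schulz (NS) iterations (Jordan et al., 2024). In online fine-tuning the loss changes between rounds, so the momentum can lag behind the gradient. Anonymous (2026) introduced GS-Muon to counter this lag, and bounded its cumulative squared gradient norm under first-order (FO) and zeroth-order (ZO) access.

Those bounds leave the behavior of the method undetermined. The FO bound diverges as the steering strength $\alpha$ approaches $1/4$, although the algorithm permits $\alpha\le1$. It is also unknown which of its rank and momentum factors are necessary. The ZO bound exceeds the trivial bound unless $1-\beta<1/d$, where $d$ is the number of parameters. It therefore says nothing about the values $\beta\in[0.8,0.99]$ used in that paper's experiments.

We address these questions without changing the algorithm. Our contributions are as follows:

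- **Exact order of the FO regret.** We prove a rank-free upper bound for all $\alpha\in[0,1]$ and a matching lower bound at every learning rate. The tuned regret grows as $\sqrt{T/(1-\beta)}$, whatever the steering strength. With exact orthogonalization, the leading term has no momentum factor.
- **ZO regret of order $\sqrt T$.** This replaces $T^{5/6}$ for bounded variation and $T^{3/4}$ for stationary losses. It holds for all block shapes, with a momentum that does not depend on $T$.
- **ZO convergence at ordinary momentum.** For large blocks, the same rate holds for every $\beta\ge1/2$, with nearly optimal dependence on $d$. The proof does not require the momentum to approximate the gradient.

## 2 RELATED WORK

**LLM Fine-tuning** MeZO (Malladi et al., 2023) fine-tunes language models with the Gaussian two-point estimator of Nesterov & Spokoiny (2017). Petrov et al. (2025), Lang et al. (2026) and Bystrov et al. (2026) combine ZO information with Muon-type updates, using coordinate momentum, multi-query subspace estimates and parameter-free steps, respectively. We know of no earlier vanishing bound for finite-NS Muon with one Gaussian direction per round and fixed momentum.

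**Gradient-Orthogonalized Methods** Finite NS is analyzed by Kim & Oh (2026) and Li & Tsuchiya (2026). Peng et al. (2026) observed that Frobenius normalization at fixed depth gives rank-free estimates. We use that observation and extend it to steering. The usual proof compares the momentum with the gradient (Cutkosky & Mehta, 2020), and we follow it for Theorems 5.4 and 5.8(ii). Two ideas in Theorem 5.8(i) have relatives in other noise models: Xie (2026) shows that the mean polar update is nearly linear under strong Gaussian noise, and Paquette et al. (2026) freeze the state over a block of steps. Proposition 5.7 uses the view of exact-polar Muon as follow-the-leader (Jiang et al., 2026).

**Online Learning** Gradient-based regret goes back to Hazan et al. (2017), and the variation budget to Besbes et al. (2015). For the squared gradient norm, unnormalized gradient descent has horizon-free regret, which is optimal under FO access (Guan et al., 2024). Its ZO version pays a factor $d$ (Roy et al., 2019). Our lower bound shows that no choice of parameters gives GS-Muon such a guarantee. For the unsquared norm, our bounds match the rates implied by those results, up to block, momentum and logarithmic factors. Robert & Bianchin (2026) obtain a comparable unsquared bound for direct search without momentum.

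## 3 PRELIMINARIES

### 3.1 PARAMETERS AND SIGNALS

The parameter $W$ has $b$ blocks $W^\ell\in\mathbb R^{m_\ell\times n_\ell}$. Put
$$d_\ell=m_\ell n_\ell,\quad d=\sum_\ell d_\ell,\quad d_*=\max_\ell d_\ell,\quad k=\sum_\ell\min(m_\ell,n_\ell),\quad r=\min_\ell\min(m_\ell,n_\ell).$$
Unmarked norms and inner products are Frobenius. The letters $c,C$ denote positive absolute constants that may change between lines.

The losses $F_1,\dots,F_T$ are fixed in advance, and $g_t=\nabla F_t(W_t)$. The FO signal is $\hat g_t=g_t$. The ZO signal is
$$\hat g_t=a_tz_t,\qquad a_t=\frac{F_t(W_t+\mu z_t)-F_t(W_t-\mu z_t)}{2\mu},$$
with independent $z_t\sim\mathcal N(0,I_d)$.

### 3.2 GS-MUON AND FINITE NEWTON–SCHULZ ORTHOGONALIZATION

Let $\phi(X)=\frac32X-\frac12XX^\top X$ and $\operatorname{sym}(A)=(A+A^\top)/2$. For a momentum block $M$ and a signal block $A$, set
$$X_0=\frac M{\|M\|},\qquad X_{j+1}=\phi(X_j),\qquad H=\frac A{\|A\|},\qquad D=H-X_3\operatorname{sym}(X_3^\top H),$$
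$$e=\|X_3-X_2\|,\qquad Z=X_3+\alpha e\frac D{\|D\|},\qquad \Psi(M,A)=\phi(Z).$$
Normalizing a zero matrix returns zero. The map $\Psi$ is unchanged by positive scaling of either argument, and $\Psi(-M,-A)=-\Psi(M,A)$.

Starting from $M_0=0$, GS-Muon (Anonymous, 2026) performs
$$M_t=\beta M_{t-1}+\hat g_t,\qquad \Psi_t^\ell=\Psi(M_t^\ell,\hat g_t^\ell),\qquad W_{t+1}=W_t-\eta\Psi_t .$$
The case $\alpha=0$ is Muon with four NS steps. We write $N=1/(1-\beta)$ for the length of the momentum's memory.

### 3.3 ONLINE LEARNING AND REGRET

We study the regret and its unsquared counterpart,
$$\mathcal R_T=\sum_{t=1}^T\|g_t\|^2,\qquad \mathcal S_T=\sum_{t=1}^T\|g_t\|.$$

## 4 METHODS

### 4.1 ALIGNMENT UNDER FULL STEERING

The steering step has length at most $e$. When $e$ is large, the NS prefix has amplified the small singular values and gained alignment with $M$. This gain offsets enough of the loss from steering to give $\langle M,\Psi(M,A)\rangle\ge\|M\|/4$ for all $\alpha\le1$ (Lemma A.2).

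### 4.2 ASCENT ALONG MOMENTUM CYCLES

The exact polar factor is a subgradient of the nuclear norm, so it does no net work along a closed momentum path. The normalized finite NS map is not a gradient field. Steering adds a second effect: it can push a singular value past $1$, where $\phi$ decreases. Both effects yield cycles along which the loss increases (Lemma A.4). Our hard instance climbs by repeating such a cycle, then spends the height on a steep slope.

### 4.3 RESPONSE TO A WEAK SIGNAL

At fixed $\beta$, the gradient component of a ZO momentum block has relative size at most about $\sqrt{N/d_\ell}$. We pair each realization of the noise with its reflection. Because $\Psi$ is odd, the noise cancels within a pair. What remains has positive alignment with the gradient, proportional to the signal-to-noise ratio (Lemma A.7).

## 5 REGRET ANALYSIS

We use the assumptions of Anonymous (2026).

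**Assumption 5.1 (Smoothness and initial gap).** Each $F_t$ has an $L$-Lipschitz gradient and is bounded below by $F_{\inf}$, and $F_1(W_1)-F_{\inf}\le\Delta$.

**Assumption 5.2 (Bounded gradients).** Almost surely, $\|g_t\|\le G$ for all $t\le T$.

**Assumption 5.3 (Temporal variation).** The numbers $v_t=\sup_W|F_t(W)-F_{t-1}(W)|$ satisfy $\sum_{t=2}^Tv_t\le V$.

Put $B=\Delta+V$. In Theorems 5.4 and 5.8, Assumption 5.2 is used only through $\mathcal R_T\le G\mathcal S_T$.

**Theorem 5.4 (FO nonconvex regret).** *Under Assumptions 5.1–5.3, for all $\alpha\in[0,1]$, $\beta\in[0,1)$ and $\eta>0$, FO GS-Muon satisfies*
$$\mathcal R_T\le G\mathcal S_T\le CG\Big(\frac B\eta+bNL\eta T\Big).$$

**Theorem 5.5 (Matching lower bound).** *There are absolute constants $c,C_0>0$ with the following property. Let $N_\circ=N$ if $r\ge2$, and $N_\circ=1$ otherwise. Fix $\alpha\in[0,1]$, $\beta\in[0,1)$ and $\eta,L,G,\Delta>0$, with $L\Delta\ge C_0G^2$ and $T\ge C_0N_\circ^2$. Then some loss $F_t\equiv F$ satisfies Assumptions 5.1–5.3 with $V=0$ and forces FO GS-Muon to incur*
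$$\mathcal R_T\ge c\min\Big\{G^2T,\ G\Big(\frac\Delta\eta+bN_\circ L\eta T\Big)\Big\}.$$

*Remark 5.6.* Since $\mathcal R_T\le G^2T$ always holds, the two theorems match for $r\ge2$ over streams with $\Delta+V\le B$. In this range, the worst-case regret at the best learning rate is
$$\Theta\Big(\min\Big\{G^2T,\ G\sqrt{\frac{bLBT}{1-\beta}}\Big\}\Big),$$
uniformly in $\alpha$. For comparison, when $\beta\ge1/2$ the tuned bound of Anonymous (2026, Theorem 5.4) has order
$$\frac G{1-4\alpha}\Big(\sqrt{kNLBT}+N\sqrt{kLVT}+\sqrt k\,NG\Big).$$
The restriction on $\alpha$ and the last two terms disappear, and the total rank $k$ is replaced by the number of blocks $b$.

The remaining momentum factor is caused by the inexact orthogonalization.

**Proposition 5.7 (Exact orthogonalization).** *Replace $\Psi(M,A)$ by the polar factor of $M$. Under Assumptions 5.1–5.3, FO access and $\eta=\sqrt{B/(kLT)}$,*
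$$\mathcal R_T\le3G\sqrt{kLBT}+44N^2LB.$$

If every block is a single row or column, this algorithm is GS-Muon itself. A condition on block shape is therefore necessary in Theorem 5.5.

**Theorem 5.8 (ZO nonconvex regret).** *There is an absolute constant $C_0$ such that the following hold for ZO GS-Muon under Assumptions 5.1–5.3, for all $\alpha\in[0,1]$ and $\eta,\mu>0$.*

*(i) If $r\ge C_0\sqrt{\log(2d)}$, then for every $\beta\in[1/2,1)$,*
$$\mathbb E\mathcal R_T\le G\,\mathbb E\mathcal S_T\le CG\sqrt{1+\frac{d_*}N}\Big(\frac B\eta+bNL\eta T\log d+\sqrt b\,L\mu dT\Big).$$

*(ii) For arbitrary block shapes, if $N\ge C_0bd$, then*
$$\mathbb E\mathcal R_T\le G\,\mathbb E\mathcal S_T\le CG\Big(\frac B\eta+bNL\eta T+\sqrt b\,L\mu dT\Big).$$

*Remark 5.9.* Take $\mu\le d^{-1}\sqrt{B/(LT)}$ and balance $\eta$. Part (i) gives
$$\mathbb E\mathcal R_T\le CG\sqrt{b(d_*+N)LBT\log d},$$
and part (ii) with $N=C_0bd$ gives $CGb\sqrt{dLBT}$. The bound of Anonymous (2026, Theorem 5.6) contains a term of size at least $2G^2T\sqrt{kd/N}$, which no choice of $\eta$ or $\mu$ removes.

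Suppose in (i) that $bd_*=O(d)$, $N\le d_*$ and $V=0$. By Markov's inequality, a uniformly random iterate is $\epsilon$-stationary with probability $2/3$ after $O(dL\Delta\epsilon^{-2}\log d)$ evaluations. Xia & Yuan (2026) prove that every randomized algorithm needs $\Omega(dL\Delta\epsilon^{-2})$ exact evaluations when $\epsilon^2\le cL\Delta$ and $d\ge CL\Delta\epsilon^{-2}\log(2+L\Delta\epsilon^{-2})$. In that range, GS-Muon is optimal up to a factor $\log d$.

## 6 CONCLUSION

We determined the order of the worst-case FO regret of GS-Muon and reduced its ZO regret to order $\sqrt T$. Steering is safe over its whole range, but it does not change the order of the worst-case FO regret. Part (i) of the ZO theorem leaves open thin blocks, $\beta<1/2$, and the need for the logarithm. Its dimension dependence is nearly optimal for $\mathcal S_T$, but we have not shown this for $\mathcal R_T$. The absolute constants are large, and we report no experiments.

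## A THEORETICAL ANALYSIS

### A.1 GAUSSIAN ESTIMATION ERROR

Let $\mathcal H_t=\sigma(z_1,\dots,z_{t-1})$, and write $\mathbb E_t$ for expectation given $\mathcal H_t$.

**Lemma A.1 (Two-point estimation).** *Let $g$ and $w\ge\|g_t-g\|+L\mu d$ be $\mathcal H_t$-measurable, and put $\delta_t=a_t-\langle g,z_t\rangle$. Then*
$$\|\mathbb E_t[\delta_tz_t]\|\le Cw,\qquad \mathbb E_t\|\delta_tz_t^\ell\|^2\le Cd_\ell w^2 .$$
*If $\|g\|\ge4w$, the signs of $a_t$ and $\langle g,z_t\rangle$ differ with conditional probability at most $7w/\|g\|$.*

*Proof.* Smoothness gives $|\delta_t|\le|\langle g_t-g,z_t\rangle|+\frac{L\mu}2\|z_t\|^2$, so $\mathbb E_t\delta_t^4\le Cw^4$. Both moment bounds follow by Cauchy–Schwarz, the first after testing against a unit vector.

Write $z_t=\zeta g/\|g\|+z^\perp$ with $z^\perp\perp g$. If the signs differ, then
$$\|g\||\zeta|\le w|\zeta|+\tfrac w2\zeta^2+Q,\qquad Q=|\langle g_t-g,z^\perp\rangle|+\tfrac w{2d}\|z^\perp\|^2 .$$
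Hence $|\zeta|>\|g\|/w$ or $|\zeta|\le4Q/\|g\|$. The first event has probability at most $w/\|g\|$. The variable $Q$ is conditionally independent of $\zeta$ and has mean at most $3w/2$, so the second has probability at most $6w/\|g\|$. ∎

### A.2 LEMMAS

**Lemma A.2 (Norm and alignment).** *For all $M,A$ and $\alpha\in[0,1]$,*
$$\|\Psi(M,A)\|\le7,\qquad\langle M,\Psi(M,A)\rangle\ge\|M\|/4.$$

*Proof.* If $M=0$ then $\Psi=0$, so assume $M\ne0$. The map $\phi$ acts on singular values, and $s\le\phi(s)\le\min(1,3s/2)$ on $[0,1]$.

For a singular value $s>0$ of $X_0$, put $x_j=\phi^{\circ j}(s)$ and
$$a=x_2/s\le9/4,\qquad p=(1-x_2^2)/2,\qquad w=(x_3-x_2)/s=ap\le9/8.$$
Both $x_1/s$ and $x_2/x_1$ are at least $1+p$, so $p\le\sqrt a-1$. Thus $a-1\ge w(\sqrt a+1)/a\ge10w/9$, and
$$x_4/s\ge a+w\ge1+\tfrac{19}9w\ge1+\tfrac{15}8w^2 .$$
Averaging with the weights $s^2$, which sum to one, gives $e\le9/8$ and $\langle X_0,X_4\rangle\ge1+\frac{15}8e^2$.

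The derivative of $\phi$ at $Y$ is $\frac32\mathrm{Id}-\frac12\mathcal A$, where $\mathcal A(E)=YY^\top E+YE^\top Y+EY^\top Y$. This operator is self-adjoint, with spectrum in $[0,3\|Y\|_{\rm op}^2]$ because $|\operatorname{tr}((E^\top Y)^2)|\le\|Y^\top E\|^2$. At distance $s$ from $X_3$, the derivative therefore has norm at most $\frac32\max(1,2s+s^2)\le\frac32(1+2s^2)$. Integrating gives $\|\Psi-X_4\|\le\frac32e+e^3\le\frac32e+\frac98e^2$. Hence
$$\langle X_0,\Psi\rangle\ge1-\tfrac32e+\tfrac34e^2\ge\tfrac14 .$$

Finally, $\|Z\|\le\frac{27}8+\frac98$ and $\|Z\|_{\rm op}\le\frac{17}8<\sqrt6$. Since $|\phi(s)|\le3s/2$ on $[0,\sqrt6]$, we get $\|\Psi\|\le27/4$. ∎

From now on, set $v_1=\Delta$, and set $g_t,M_t,v_t$ to zero for $t\le0$. Define
$$K_t=M_t/N,\qquad p_j=\beta^j/N,\qquad u_t^2=\sum_{j\ge0}p_j\|g_t-g_{t-j}\|^2 .$$

**Lemma A.3 (Descent and gradient drift).** *On every trajectory, and for all integers $s\le t\le T$,*
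$$\sum_{i=1}^T\langle g_i,\Psi_i\rangle\le B/\eta+25bL\eta T,\tag{1}$$
$$\|g_t-g_s\|\le7\sqrt b\,L\eta(t-s)+3\Big(L\sum_{s<i\le t}v_i\Big)^{1/2},\tag{2}$$
$$\sum_{i=1}^Tu_i^2\le4(7\sqrt b)^2N^2L^2\eta^2T+18NLB.\tag{3}$$

*Proof.* For (1), combine smoothness, $\|\Psi_t\|\le7\sqrt b$, and the telescoping bound $\sum_t[F_t(W_t)-F_t(W_{t+1})]\le B$.

For $s\ge1$, the function $h=F_t-F_s$ is $2L$-smooth and satisfies $|h|\le v:=\sum_{s<i\le t}v_i$. A symmetric difference with step $\lambda$ gives $\|\nabla h\|\le v/\lambda+L\lambda$, so $\|\nabla h\|\le2\sqrt{Lv}$. Adding $L\|W_t-W_s\|$ proves (2). For $s\le0$, also use $\|g_1\|^2\le2L\Delta$.

For (3), square (2). Each $v_i$ lies in at most $j$ windows of length $j$, while $\sum_jjp_j\le N$ and $\sum_jj^2p_j\le2N^2$. ∎

The next three lemmas serve the lower bound. We write $\operatorname{diag}(x,y)$ for a block supported on its first two diagonal entries, and call such blocks diagonal. Put
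$$E_1=\operatorname{diag}(1,0),\qquad\mathcal K=\{\operatorname{diag}(x,y):x>0,\ 0\le y\le x/10\},\qquad J(M,A)=\langle A,\Psi(M,A)\rangle .$$
When $r=1$, only multiples of $E_1$ are used. We need three facts.

- If $M$ is a positive multiple of $E_1$, then $e=0$ and $\Psi=E_1$.
- If $M\in\mathcal K$ and $A$ is diagonal, then $(X_3)_{11}\ge0.99$ and $e\le0.12$. So the $(1,1)$ entry of $\Psi$ is at least $1/2$.
- On diagonal arguments with $M$ in the interior of $\mathcal K$, the function $J$ is jointly continuous in $(\alpha,M,A)$. Indeed, $D_{ii}=(1-(X_3)_{ii}^2)H_{ii}$, so $D\ne0$ when $A\ne0$. Continuity at $A=0$ follows from $|J|\le7\|A\|$.

**Lemma A.4 (Ascent cycles).** *Let $r\ge2$. There are an absolute constant $\gamma>0$ and a fixed finite family of smooth $2\pi$-periodic curves in the interior of $\mathcal K$ such that, for each $\alpha\in[0,1]$, one curve $\Gamma$ satisfies*
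$$\frac1{2\pi}\int_0^{2\pi}J(\Gamma(\theta),\Gamma'(\theta))\,d\theta\le-\gamma.$$

*Proof.* By continuity and compactness of $[0,1]$, it suffices to find a negative integral for each $\alpha$.

Let $\alpha=0$. At $M=\operatorname{diag}(x,y)$ we have $\Psi=\operatorname{diag}(\varphi(s_1),\varphi(s_2))$, where $\varphi=\phi^{\circ4}$ and $(s_1,s_2)=(x,y)/\|M\|$. The curl of this planar field is
$$\frac{xy}{\|M\|^3}\big(\varphi'(s_1)-\varphi'(s_2)\big).$$
It is nonzero for small $y/x>0$, since $\varphi'(1)=0$ and $\varphi'(0)=81/16$. By Green's theorem, a small circle with the appropriate orientation works.

Let $\alpha>0$. Take $M=\operatorname{diag}(1,\nu)$, and put $y=(X_3)_{11}$ and $a=\alpha e$. The signals $\pm E_1$ give $Z_{11}=y\pm a$, so
$$J(M,E_1)+J(M,-E_1)=\phi(y+a)-\phi(y-a)=a\big(3(1-y^2)-a^2\big).\tag{4}$$
The inequality $1-\phi(s)^2\le(1-s^2)^2$ gives $1-y^2\le\nu^{16}$. Also $a\sim9\alpha\nu/8$ as $\nu\to0$. Thus (4) is negative for small $\nu$. For $\Gamma=M+\epsilon\sin\theta\,E_1$, the integral over a period, divided by $\epsilon$, tends to twice (4) as $\epsilon\to0$. ∎

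**Lemma A.5 (Ascent sequence).** *There are absolute constants $c_2>0$ and $C_2\ge1$ such that, for all $\alpha$ and $\beta$, some diagonal signals $q_t$ have the following properties. Their momenta $P_t=\beta P_{t-1}+q_t$, with $P_0=0$, lie in $\mathcal K$ for $t\ge1$, and for all $t,n\ge1$,*
$$\|q_t\|\le C_2N_\circ,\qquad\|q_{t+1}-q_t\|\le C_2,\qquad\sum_{t\le n}\big(2-J(P_t,q_t)\big)\ge c_2N_\circ(n-C_2N_\circ^2)_+ .$$

*Proof.* If $N_\circ$ is below any fixed absolute constant, take $q_t=E_1$, for which the sum equals $n$. We may therefore assume that $r\ge2$ and $N$ is large.

Take $\Gamma$ from Lemma A.4. Let $\chi\ge0$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For a constant $\Omega$ and an integer $n_0$ chosen below, put $m(s)=\chi(s)\Gamma(\Omega s)$, $s_t=(t-n_0)/N$, and
$$P_t=N(1-\beta^t)E_1+N^2m(s_t)\in\mathcal K.$$
Taylor's formula gives $q_t=P_t-\beta P_{t-1}=N(m'+m)(s_t)+O_\Omega(1)$. This proves the first two bounds.

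For $s_t\ge1$ and $\theta_t=\Omega s_t$,
$$\frac{P_t}{N^2}=\Gamma(\theta_t)+O(1/N),\qquad\frac{q_t}{N\Omega}=\Gamma'(\theta_t)+O(1/\Omega)+O_\Omega(1/N).$$
Choose $\Omega$ large, and then the threshold for $N$ large. Uniform continuity and homogeneity of $J$ give
$$J(P_t,q_t)\le N^2\int_{\theta_t}^{\theta_{t+1}}J(\Gamma,\Gamma')\,d\theta+\tfrac12\gamma N\Omega .$$
An incomplete period contributes $O(N^2)$ to the sum, as do the rounds with $0<s_t<1$. Hence
$$\sum_{n_0<t\le n}J(P_t,q_t)\le-\tfrac12\gamma N\Omega(n-n_0)+C'N^2,$$
with $C'$ independent of $n_0$. For $t\le n_0$ we have $q_t=E_1$ and $2-J=1$. Taking $n_0=\lceil C'N^2\rceil$ finishes the proof. ∎

**Lemma A.6 (Realizing prescribed gradients).** *Let $c_1=2^{-8}$. Run GS-Muon on prescribed signals $g_1,\dots,g_T$. Suppose that $\|g_t\|\le G$, that $\|g_{t+1}-g_t\|\le c_1\sqrt b\,L\eta$, and that every block of every $\Psi_t$ has $(1,1)$ entry at least $1/2$. Define*
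$$f_1=0,\qquad f_{t+1}=f_t-\eta\langle g_t,\Psi_t\rangle+c_1bL\eta^2 .$$
*Then some $L$-smooth $F$ satisfies $F(W_t)=f_t$ and $\nabla F(W_t)=g_t$ for $t\le T$, and $\inf F\ge\min_{t\le T}f_t-G^2/(2L)$.*

*Proof.* We use the interpolation theorem of Taylor et al. (2017), in the form given by Drori & Shamir (2020, Theorem 7). If finitely many triples satisfy
$$f_t-f_s-\langle g_s,W_t-W_s\rangle\ge\frac{\|g_t-g_s\|^2}{2L}-\frac L4\Big\|W_t-W_s-\frac{g_t-g_s}L\Big\|^2\tag{5}$$
for all $s,t$, then they have an $L$-smooth interpolant whose minimum is $\min_t(f_t-\|g_t\|^2/(2L))$.

Here $R:=\|W_t-W_s\|\ge\frac12\eta\sqrt b\,|t-s|$. So $\|g_t-g_s\|\le LR/8$, and the right side of (5) is at most $-LR^2/8$. Summing the increments of $f$ shows that the left side has absolute value at most $8c_1bL\eta^2|t-s|^2\le LR^2/8$. ∎

The last two lemmas serve Theorem 5.8(i). Given a block $U$ with $\|U\|=1$, call a block $P$ *$\varepsilon$-flat* if
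$$\tfrac12\le\|P\|\le2,\qquad\|P\|_{\rm op}\le\varepsilon,\qquad|\langle U,P\rangle|\le\varepsilon .$$
For $\varepsilon\le1/8$, expanding the square gives $\|P+xU\|^2\ge(1+x^2)/8$.

**Lemma A.7 (Paired response).** *There is an absolute constant $\varepsilon\in(0,1/100]$ such that, for all $\alpha\in[0,1]$, all $\varepsilon$-flat $P,Q$, and $0\le y\le\min(x,\varepsilon)$,*
$$\big\langle U,\ \Psi(xU+P,yU+Q)+\Psi(xU-P,yU-Q)\big\rangle\ge\tfrac12\min(x,1).$$

*Proof.* We first fix a small constant $x_0$, and then $\varepsilon\le x_0$. All implied constants are independent of both.

*Case $x\le x_0$.* For $s\in[-1,1]$, let $X(s)$ and $H(s)$ be the normalizations of $P+sxU$ and $Q+syU$. Their operator norms and their inner products with $U$ are at most $8x_0$ in absolute value. We have
$$\dot X=\frac{x\,(U-\langle U,X\rangle X)}{\|P+sxU\|},$$
and likewise for $H$. Hence $\|\dot X\|,\|\dot H\|\le4x$, $\langle U,\dot X\rangle\ge x/4$ and $\langle U,\dot H\rangle\ge0$.

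Call a path *small* if its norm is $O(x_0)$ and its derivative has norm $O(x_0x)$. Write $\simeq$ for equality up to a small path. Any fixed product of at least three factors from $X$, $H$ and their transposes is small, since all factors but one can be measured in operator norm. Therefore
$$X_2\simeq\tfrac94X,\qquad X_3\simeq\tfrac{27}8X,\qquad D\simeq H .$$
If $R$ is small, then $\|X+R\|^2=1+2\langle X,R\rangle+\|R\|^2\simeq1$, and likewise for $H$. So $e\simeq\frac98$, $\|D\|\simeq1$ and $Z\simeq\frac{27}8X+\frac98\alpha H$. In particular $\|Z\|_{\rm op}=O(x_0)$, so $ZZ^\top Z$ is small and
$$\Psi(P+sxU,Q+syU)\simeq\tfrac{81}{16}X+\tfrac{27}{16}\alpha H .$$
The derivative of its inner product with $U$ is at least $(\frac{81}{64}-Cx_0)x\ge x$. Integrating over $[-1,1]$ and using oddness gives the lower bound $2x$.

*Case $x>x_0$.* Consider the first summand; the second is the same with $(-P,-Q)$. Call $R$ *diffuse* if $\|R\|=O(1)$ and $\|R\|_{\rm op}+|\langle U,R\rangle|=O(\varepsilon)$. If $R$ is diffuse and $\|A\|=O(1)$, then $\phi(A+R)-\phi(A)$ is diffuse. Indeed, it equals $\frac32R$ plus cubic terms containing $R$, each of Frobenius norm $O(\varepsilon)$.

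Put $\xi=\langle U,X_0\rangle$. Then $\frac13\min(x,1)-\varepsilon\le\xi\le1$, and $X_0-\xi U$ is diffuse. The matrix $H$ is diffuse and $\|D-H\|=O(\varepsilon)$, so the steering displacement is diffuse too. It follows that $\Psi-\phi^{\circ4}(\xi U)$ is diffuse. Since $\phi(s)\ge s$ on $[0,1]$,
$$\langle U,\Psi\rangle\ge\xi-C\varepsilon\ge\tfrac14\min(x,1),$$
once $\varepsilon$ is small relative to $x_0$. ∎

**Lemma A.8 (Mean alignment at fixed momentum).** *Under the hypotheses of Theorem 5.8(i), put*
$$\kappa=\min\big(1,\sqrt{N/d_*}\big),\qquad\tau=\lceil3N\log d\rceil,\qquad\omega_t=7\sqrt b\,L\eta\tau+3\Big(L\!\!\sum_{t-\tau<i\le t}\!\!v_i\Big)^{1/2}+L\mu d.$$
*Then for $1\le t\le T$,*
$$\mathbb E\langle g_t,\Psi_t\rangle\ge c\kappa\,\mathbb E\|g_t\|-C\sqrt b\Big(\omega_t+\frac{\mathbb E\|M_{t-\tau}\|}{Nd^3}\Big).$$

*Proof.* Write $\omega=\omega_t$, a deterministic number. By (2), $\|g_s-g_{s'}\|+L\mu d\le\omega$ for $s,s'\in[t-\tau,t]$. If $t<\tau$, then $\|g_t\|\le\omega$, and the claim follows from $\|\Psi_t\|\le7\sqrt b$.

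Otherwise, condition throughout on $\mathcal H_{t-\tau+1}$ and put $g=g_{t-\tau+1}$. The same trivial estimate applies if $\|g\|<4\omega$, so assume $\|g\|\ge4\omega$. Define the update that a frozen gradient would produce:
$$\tilde g_s=\langle g,z_s\rangle z_s,\qquad\tilde M=\sum_{0\le j<\tau}\beta^j\tilde g_{t-j},\qquad\tilde\Psi^\ell=\Psi(\tilde M^\ell,\tilde g_t^\ell).$$

*Step 1: signal and noise.* Let $\bar g=g/\|g\|$ and $z_{t-j}=\zeta_j\bar g+z_j^\perp$ with $z_j^\perp\perp g$. Set
$$\Sigma=\sum_{j<\tau}\beta^j\zeta_j^2,\qquad\sigma^2=\sum_{j<\tau}\beta^{2j}\zeta_j^2,\qquad Y=\max(1,N/\sigma^2).$$
Since $\beta\ge1/2$, we have $\beta^N\ge1/4$. So $\sigma^2$ is at least $4^{-6}$ times a $\chi^2$ variable with $n=\lceil3N\rceil\ge6$ degrees of freedom. That variable has inverse second moment $1/((n-2)(n-4))$, so $\mathbb EY^2\le C$.

Fix a block with $g^\ell\ne0$, and write $\bar g^\ell=\rho_\ell U$ with $\|U\|=1$ and $\rho_\ell>0$. By scale invariance, $\tilde\Psi^\ell=\Psi(xU+P,yU+Q)$, where
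$$x=\frac{\rho_\ell\Sigma}{\sigma\sqrt{d_\ell}},\quad y=\frac{\rho_\ell|\zeta_0|}{\sqrt{d_\ell}},\quad P=\frac{\sum_j\beta^j\zeta_j(z_j^\perp)^\ell}{\sigma\sqrt{d_\ell}},\quad Q=\frac{\operatorname{sign}(\zeta_0)(z_0^\perp)^\ell}{\sqrt{d_\ell}} .$$
From $\Sigma\ge\sigma^2\ge\sigma|\zeta_0|$ we get $y\le x$ and $\min(x,1)\ge\rho_\ell\kappa Y^{-1/2}$.

Let $\mathcal E_\ell$ be the event that $P,Q$ are $\varepsilon$-flat and $y\le\varepsilon$. Given $(\zeta_j)$, each of $\sqrt{d_\ell}P$ and $\sqrt{d_\ell}Q$ has the law of $z^\ell-\langle\bar g,z\rangle\rho_\ell U$ for a standard Gaussian $z$. Put $w=\varepsilon\sqrt{d_\ell}/4$. By Gaussian concentration (Davidson & Szarek, 2001), outside probability $Ce^{-w^2/2}$,
$$|\langle\bar g,z\rangle|,\,|\langle U,z^\ell\rangle|\le w,\qquad\big|\|z^\ell\|-\sqrt{d_\ell}\big|\le w+1,\qquad\|z^\ell\|_{\rm op}\le\sqrt{m_\ell}+\sqrt{n_\ell}+w .$$
These bounds imply flatness when $r$ is large. The same tail bound applies to $\zeta_0$. Since $d_\ell\ge r^2\ge C_0^2\log(2d)$, a large $C_0$ gives $\mathbb P(\mathcal E_\ell^c)\le d^{-2}$.

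*Step 2: reflection.* Negating all $z_j^\perp$ preserves their law, the numbers $x,y$, and the event $\mathcal E_\ell$. It sends $(P,Q)$ to $(-P,-Q)$. Lemmas A.7 and A.2, followed by Jensen's inequality for $Y^{-1/2}$, give
$$\mathbb E\langle U,\tilde\Psi^\ell\rangle\ge\tfrac14\mathbb E\min(x,1)-8d^{-2}\ge c\rho_\ell\kappa-8d^{-2}.$$
Using $\sum_\ell\rho_\ell^2=1$ and $\sum_\ell\rho_\ell\le\sqrt b$, we obtain
$$\mathbb E\langle g,\tilde\Psi\rangle\ge(c\kappa-8\sqrt b\,d^{-2})\|g\|.\tag{6}$$

*Step 3: the actual trajectory.* With $\delta_s=a_s-\langle g,z_s\rangle$, write $M_t-\tilde M=A+R$, where
$$A=\beta^\tau M_{t-\tau}+\sum_{j<\tau}\beta^j\,\mathbb E_{t-j}[\delta_{t-j}z_{t-j}]$$
and $R$ is a weighted sum of martingale differences. Lemma A.1 and $\beta^\tau\le d^{-3}$ give
$$\|A\|\le d^{-3}\|M_{t-\tau}\|+CN\omega,\qquad\mathbb E\|R^\ell\|^2\le CNd_\ell\omega^2 .$$

Suppose that $\mathcal E_\ell$ holds and that $a_t$ has the sign of $\langle g,z_t\rangle$. Then $\Psi_t^\ell$ and $\tilde\Psi^\ell$ use the same $H$, and $\|H\|_{\rm op}\le8\varepsilon$. For every $X_0$ in the unit ball, $\|D\|\ge1-\frac{27}8\|H\|_{\rm op}\ge\frac12$. So the output is a $C$-Lipschitz function of $X_0$, and
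$$\|\Psi_t^\ell-\tilde\Psi^\ell\|\le C\|M_t^\ell-\tilde M^\ell\|/\|\tilde M^\ell\|.$$
Flatness also gives
$$\|\tilde M^\ell\|=\|g\|\sigma\sqrt{d_\ell}\,\|P+xU\|\ge\frac cY\big(N\|g^\ell\|+\sqrt{Nd_\ell}\,\|g\|\big).$$
Therefore
$$|\langle g^\ell,\Psi_t^\ell-\tilde\Psi^\ell\rangle|\le CY\Big(\frac{\|A^\ell\|}N+\frac{\rho_\ell\|R^\ell\|}{\sqrt{Nd_\ell}}\Big).$$

By Lemma A.1, the complementary event has probability at most $d^{-2}+7\omega/\|g\|$. On it, the left side is at most $14\|g^\ell\|$. Summing over blocks and using Cauchy–Schwarz with $\mathbb EY^2\le C$,
$$\mathbb E|\langle g,\Psi_t-\tilde\Psi\rangle|\le C\sqrt b\Big(\omega+\frac{\|M_{t-\tau}\|}{Nd^3}+\frac{\|g\|}{d^2}\Big).\tag{7}$$

We have $\sqrt b\,d^{-2}\le\kappa/d$, and $d$ is large when $C_0$ is large. The terms of this size in (6) and (7) are thus absorbed by $c\kappa\|g\|$. Replacing $g$ by $g_t$ costs at most $C\sqrt b\,\omega$. Taking full expectations completes the proof. ∎

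### A.3 PROOFS OF THE REGRET THEOREMS

**Proof of Theorem 5.4.** Lemma A.2 gives
$$\langle g_t,\Psi_t\rangle\ge\tfrac14\|K_t\|-7\sqrt b\,\|g_t-K_t\|\ge\tfrac14\|g_t\|-8\sqrt b\,\|g_t-K_t\|.\tag{8}$$
Under FO access, $K_t=\sum_jp_jg_{t-j}$, so $\|g_t-K_t\|\le u_t$. By (3) and Cauchy–Schwarz,
$$\sqrt b\sum_tu_t\le C\big(bNL\eta T+\sqrt{bNLBT}\big)\le C\big(B/\eta+bNL\eta T\big).\tag{9}$$
Sum (8) and apply (1). ∎

**Proof of Theorem 5.5.** Put
$$\lambda=\frac1{4C_2}\min\Big\{c_1L\eta,\ \frac G{N_\circ\sqrt b}\Big\},\qquad\varrho=\tfrac12c_1\sqrt b\,L\eta,\qquad h_t=\big(\tfrac G2-\varrho\operatorname{dist}(t,I)\big)_+,$$
where $I$ consists of the first or the last $n$ rounds. Prescribe the signal $\lambda q_t$ in every block, and add $h_tE_1$ in the first block. The sequence $q_t$ is either constantly $E_1$ or the one from Lemma A.5.

All momenta lie in $\mathcal K$, and the choices of $\lambda$ and $\varrho$ ensure the other hypotheses of Lemma A.6. On $I$ we have $\|g_t\|\ge G/4$, so $\mathcal R_T\ge nG^2/16$. Moreover,
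$$\eta\sum_th_t\le\frac{G\eta n}2+\frac{G^2}{4c_1L}.\tag{10}$$
Since $G^2/L\le\Delta/C_0$, it remains to choose $n$ so that $f_t\ge-\Delta/2$ for all $t$.

*Case 1: $\Delta/\eta\ge bN_\circ L\eta T$.* Here $\Delta/(G\eta)\ge\sqrt{L\Delta T}/G\ge C_0$. Take $q_t=E_1$, and let $I$ be the first $n=\min\{T,\lfloor\Delta/(2G\eta)\rfloor\}$ rounds. Every block of $\Psi_t$ equals $E_1$, so $f_{t+1}-f_t\ge-\eta h_t$. By (10), $f_t\ge-\Delta/2$ for large $C_0$. The regret is at least $c\min\{G^2T,G\Delta/\eta\}$.

*Case 2: $\Delta/\eta<bN_\circ L\eta T$.* Here
$$bN_\circ L\eta T\ge\sqrt{L\Delta T}\ge C_0G,\qquad\frac G{2\varrho}\le\frac G{c_1}\sqrt{\frac{N_\circ T}{L\Delta}}\le\frac T{c_1C_0}.$$
Take $q_t$ from Lemma A.5, and let $I$ be the last
$$n=\big\lceil c_3T\min\{1,bN_\circ\lambda/G\}\big\rceil$$
rounds. We choose $c_3$ small and then $C_0$ large. The argument of the ceiling is then at least $1$. The rounds with $h_t>0$ form a final segment, of length
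$$n'\le\big(2c_3+1/(c_1C_0)\big)T\le T/2.$$

Since $2\lambda\le c_1L\eta$, Lemma A.2 gives
$$f_{t+1}-f_t\ge b\lambda\eta\big(2-J(P_t,q_t)\big)-\eta\,\mathbf 1_{\{h_t>0\}}\big(14C_2N_\circ\lambda+7h_t\big).$$
By Lemma A.5, $f_t\ge0$ until the final segment begins. After that, $T\ge C_0N_\circ^2$ and (10) give
$$f_t\ge\tfrac14c_2bN_\circ\lambda\eta T-14C_2N_\circ\lambda\eta n'-4G\eta n-\frac{2G^2}{c_1L}.$$
The first term dominates the next two by the choice of $c_3$ and $C_0$, so $f_t\ge-\Delta/2$. Since $bN_\circ\lambda\ge c\min\{bN_\circ L\eta,G\}$, the regret is at least $c\min\{G^2T,GbN_\circ L\eta T\}$.

In each case we obtained the larger of the two summands in the theorem, which proves it. ∎

**Proof of Proposition 5.7.** Let $\|\cdot\|_*$ denote the sum of the blockwise nuclear norms. For polar factors,
$$\langle g_t,\Psi_t\rangle=\langle M_t-\beta M_{t-1},\Psi_t\rangle\ge\|M_t\|_*-\beta\|M_{t-1}\|_* .$$
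Sum this inequality and repeat the proof of (1) with $\|\Psi_t\|\le\sqrt k$. This gives
$$\sum_t\|K_t\|\le B/\eta+\tfrac12kL\eta T=\tfrac32\sqrt{kLBT}.$$
Inequality (3) holds with $\sqrt k$ in place of $7\sqrt b$, so $\sum_tu_t^2\le22N^2LB$. Since $\|K_t\|\le G$, we have $\|g_t\|^2\le2G\|K_t\|+2u_t^2$. Summing proves the claim. ∎

**Proof of Theorem 5.8.** By (2), $\mathcal S_T$ is bounded, so its expectation is finite.

*(i)* Lemma A.1 with $g=0$ gives $\mathbb E\|\hat g_s\|\le C\sqrt d\,(\mathbb E\|g_s\|+L\mu d)$. Hence
$$\sqrt b\sum_t\frac{\mathbb E\|M_{t-\tau}\|}{Nd^3}\le\frac{C\kappa}d\big(\mathbb E\mathcal S_T+L\mu dT\big).$$
Each $v_i$ appears in at most $\tau$ of the numbers $\omega_t$, so
$$\sqrt b\sum_t\omega_t\le7b\tau L\eta T+3\sqrt{b\tau LBT}+\sqrt b\,L\mu dT .$$
Sum Lemma A.8, apply (1), and absorb the term $(C\kappa/d)\,\mathbb E\mathcal S_T$. The result is
$$\kappa\,\mathbb E\mathcal S_T\le C\big(B/\eta+b\tau L\eta T+\sqrt b\,L\mu dT\big).$$
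Finally, $\kappa^{-1}\le\sqrt{1+d_*/N}$ and $\tau\le4N\log d$.

*(ii)* Let $\xi_s=\hat g_s-\mathbb E_s\hat g_s$ and $R_t=\sum_{s=1}^tp_{t-s}\xi_s$. Lemma A.1 with $g=g_s$ bounds the bias, giving
$$\|g_t-K_t\|\le u_t+CL\mu d+\|R_t\|.$$
With $g=0$, the same lemma bounds the predictable variation:
$$Q_t:=\sum_{s=1}^tp_{t-s}^2\,\mathbb E_s\|\xi_s\|^2\le\frac{Cd}N\big(\|g_t\|+u_t+L\mu d\big)^2 .$$

We use the stopping argument of Lenglart (1977). Fix $t$, and stop the sum defining $R_t$ just before its predictable variation exceeds $x^2$. Chebyshev's inequality gives
$$\mathbb P(\|R_t\|>x)\le\mathbb P(Q_t>x^2)+x^{-2}\,\mathbb E\min(Q_t,x^2).$$
Integrating over $x>0$ yields $\mathbb E\|R_t\|\le3\,\mathbb E\sqrt{Q_t}$. Therefore, when $N\ge C_0bd$ with $C_0$ large,
$$8\sqrt b\,\mathbb E\|g_t-K_t\|\le\tfrac18\mathbb E\|g_t\|+C\sqrt b\,(\mathbb Eu_t+L\mu d).$$
Substitute this into (8), sum over $t$, and apply (1) and (9). ∎
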